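# A Short Proof of the Integrality Distance Bound, with a Correction

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A structured predictor outputs the highest-scoring labeling in a combinatorial set. Since this search is intractable in general, it is often replaced by a linear program (LP) over a larger polytope. London, Meshi and Weller [5] proposed judging such a relaxation by its *integrality distance*, the Manhattan distance between the relaxed and exact maximizers. Their Theorem 1 bounds the expected distance by an empirical ramp or hinge loss, uniformly over a ball of weights. Their Corollary 1 turns this into a bound that can be computed from labeled data.

The only earlier proof I know is theirs. It derives a PAC-Bayes inequality by change of measure, tunes a parameter over an infinite grid, estimates a KL divergence, and then derandomizes through a Lipschitz estimate. This note replaces those steps with one observation: *a maximizer for one weight vector is a near-maximizer for every nearby weight vector.* Hoeffding's inequality on a finite net does the rest.

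The statement needs one correction. **If the reference labeling in Theorem 1 of [5] is read literally, as the exact maximizer under the weights being quantified over, then that theorem is false.** No proof of that reading is possible, and Section 6 gives a counterexample. The short argument proves the following, each with the error term of [5]:

- the theorem for any reference labeling that does not depend on the weights, which is the case its original proof supports;
- the theorem for the weight-dependent maximizer, with near-ties on the training set resolved pessimistically, and hence exactly as printed when there are no near-ties;
- Corollary 1 of [5], unchanged.

The tools are classical. Sandwiching a function class by finitely many functions is the bracketing method [8], and halving a margin at a point of a cover goes back at least to Bartlett [1]. McAllester [6] bounds structured risk using the worst loss among near-optimal labelings. Margins that exclude near-ties appear in the tightness bound of Meshi et al. [7] and the predict-then-optimize bounds of El Balghiti et al. [3], both proved with Rademacher complexity. Here these ideas are applied to the exact and relaxed maximizers simultaneously.

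## 2 Preliminaries

The notation follows [5]. There are $n$ output variables with finite domains, and a set of factors that includes a unary factor for each variable. A point $\mu$ of the *local marginal polytope*, $\mathcal M_{\rm L}$, gives each factor a distribution over its local assignments, consistent with the unary distributions $\mu_1,\dots,\mu_n$. The integral points, $\mathcal I\subseteq\mathcal M_{\rm L}$, are the labelings.

The feature vector $\mathbf f(\mathbf x,\mathbf y)\in\mathbb R^d$ concatenates the features of the factors. Taking expectations factor by factor extends it to $\mathbf f(\mathbf x,\mu)$. The *score* of $\mu$ under weights $\mathbf w$ is $\theta\cdot\mu=\mathbf w\cdot\mathbf f(\mathbf x,\mu)$. Throughout, $B,R>0$ and

$$\|\mathbf f(\mathbf x,\mu)\|_2\le B\qquad\text{for all }\mathbf x\text{ and all }\mu\in\mathcal M_{\rm L}.\tag{1}$$

In [5], this bound is stated for labelings but applied to fractional points (see Equation 24 there). Remark 2 treats the weaker hypothesis.

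For a nonempty compact set $A\subseteq\mathcal M_{\rm L}$, let $\mu_A$ maximize the score over $A$. Ties may be broken by any rule, and all maps are assumed measurable. The exact solution $\mu_{\rm I}$ and the relaxed solution $\mu_{\rm L}$ are the cases $A=\mathcal I$ and $A=\mathcal M_{\rm L}$. The *$\eta$-optimal* points of $A$ form the set

$$\operatorname{opt}_\eta(A;\mathbf w,\mathbf x)\triangleq\{\mu\in A:\ \theta\cdot\mu\ge\theta\cdot\mu_A-\eta\}.$$

## 3 Structured Loss Functions

Let $D_1(\mu,\nu)\triangleq\frac1{2n}\sum_{v=1}^n\|\mu_v-\nu_v\|_1$. It takes values in $[0,1]$ and obeys the triangle inequality. For an integral reference $\mu$, the *L1*, *ramp* and *hinge* losses are

$$\begin{aligned}
L_1(\mathbf w,\mathbf x,\mu)&\triangleq D_1(\mu,\mu_{\rm L}),\\
L_{\rm r}(\mathbf w,\mathbf x,\mu)&\triangleq\max_{\nu\in\mathcal M_{\rm L}}\ D_1(\mu,\nu)+\theta\cdot(\nu-\mu_{\rm L}),\\
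L_{\rm h}(\mathbf w,\mathbf x,\mu)&\triangleq\max_{\nu\in\mathcal M_{\rm L}}\ D_1(\mu,\nu)+\theta\cdot(\nu-\mu).
\end{aligned}$$

Choosing $\nu=\mu_{\rm L}$ shows that $L_1\le L_{\rm r}$, and the optimality of $\mu_{\rm L}$ shows that $L_{\rm r}\le L_{\rm h}$. The normalized integrality distance is $L_1(\mathbf w,\mathbf x,\mu_{\rm I})$.

## 4 Generalization Bound

To cover both kinds of reference at once, let an example be an input $\mathbf x$ together with a nonempty set $A\subseteq\mathcal I$ of candidate references. A singleton $A$ gives a fixed reference, and $A=\mathcal I$ gives the exact solution.

**Theorem 1.** *Let $\mathbb D$ be a distribution over pairs $(\mathbf x,A)$. Fix $\eta>0$, $\delta\in(0,1)$ and $m\ge1$. With probability at least $1-\delta$ over $m$ independent draws from $\mathbb D$, every $\mathbf w$ with $\|\mathbf w\|_2\le R$ satisfies*

$$\mathbb E\,[L_1(\mathbf w,\mathbf x,\mu_A)]\le\frac1m\sum_{i=1}^m\ \max_{\mu\in\operatorname{opt}_\eta(A^{(i)};\mathbf w,\mathbf x^{(i)})}L_{\rm r}(\mathbf w,\mathbf x^{(i)},\mu)+\eta+\beta,\tag{2}$$

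*where*

$$\beta\triangleq\sqrt{\frac{d\ln(1+8BR/\eta)+\ln(1/\delta)}{2m}}.$$

The proof is in Appendix A.1. The error term in [5] is

$$\varepsilon\triangleq\frac8m+2\sqrt{\frac{d\ln(mBR)+\ln(2/\delta)}{2m}},$$

where the radicand is assumed nonnegative so that the expression has a meaning. Setting $\eta=4/m$ recovers this term (Appendix A.2).

**Corollary 1.** *For any $\delta\in(0,1)$ and $m\ge1$, each of the following holds with probability at least $1-\delta$, simultaneously for all $\|\mathbf w\|_2\le R$. Both remain true with $L_{\rm h}$ in place of $L_{\rm r}$.*

*(a) For any distribution over inputs $\mathbf x$ with integral references $\mu_{\rm T}$,*

$$\mathbb E\,[L_1(\mathbf w,\mathbf x,\mu_{\rm T})]\le\frac1m\sum_{i=1}^mL_{\rm r}(\mathbf w,\mathbf x^{(i)},\mu_{\rm T}^{(i)})+\varepsilon.$$

*(b) For any distribution over inputs, with $\eta=4/m$,*

$$\mathbb E\,[L_1(\mathbf w,\mathbf x,\mu_{\rm I})]\le\frac1m\sum_{i=1}^m\ \max_{\mu\in\operatorname{opt}_\eta(\mathcal I;\mathbf w,\mathbf x^{(i)})}L_{\rm r}(\mathbf w,\mathbf x^{(i)},\mu)+\varepsilon.$$

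In part (a), the reference may be the ground truth, or the exact solution under any model fixed before sampling. In part (b), suppose that under $\mathbf w$ the best labeling of each training input beats all others by more than $\eta$. Then each maximum has a single term, and the bound is the inequality printed in [5]:

$$\mathbb E\,[L_1(\mathbf w,\mathbf x,\mu_{\rm I})]\le\frac1m\sum_{i=1}^mL_{\rm r}(\mathbf w,\mathbf x^{(i)},\mu_{\rm I}^{(i)})+\varepsilon.\tag{3}$$

*Remark 1.* The proof in [5] applies its PAC-Bayes lemma to the loss $(\mathbf w',\mathbf x)\mapsto L_{\rm r}(\mathbf w',\mathbf x,\mu_{\rm I}(\mathbf x;\mathbf w))$. The lemma requires a loss chosen before the sample, but this loss depends on the learned $\mathbf w$. That is why the argument does not establish Equation 3 for all $\mathbf w$.

## 5 Relationship to Max-margin Training

Near-ties do no harm once the bound is expressed through the hinge loss. The next lemma adapts the triangle inequality argument of [5, Lemma 1].

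**Lemma 1.** *If $\tau\in\mathcal I$ and $\mu\in\operatorname{opt}_\eta(\mathcal I;\mathbf w,\mathbf x)$, then $L_{\rm r}(\mathbf w,\mathbf x,\mu)\le2L_{\rm h}(\mathbf w,\mathbf x,\tau)+\eta$.*

**Corollary 2.** *For any distribution over inputs, $\delta\in(0,1)$ and $m\ge1$, with probability at least $1-\delta$, all $\|\mathbf w\|_2\le R$ and all $\tau^{(1)},\dots,\tau^{(m)}\in\mathcal I$ satisfy*

$$\mathbb E\,[L_1(\mathbf w,\mathbf x,\mu_{\rm I})]\le\frac2m\sum_{i=1}^mL_{\rm h}(\mathbf w,\mathbf x^{(i)},\tau^{(i)})+\varepsilon.$$

Both are proved in Appendix A.2. Taking $\tau^{(i)}$ to be the ground truth gives Corollary 1 of [5]. Taking $\tau^{(i)}=\mu_{\rm I}^{(i)}$ gives the hinge form of Equation 3 for every $\mathbf w$, with a factor of 2 on the empirical term.

*Remark 2.* Suppose that $B$ bounds the features of labelings only. Corollary 2 still holds as stated. Corollary 1 holds whenever $mBR\ge3$, with $\eta=\sqrt d/m$ in part (b). For $mBR<3$ its hinge forms still hold, while its ramp forms are proved here only under Equation 1. See Appendix A.3.

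## 6 Necessity of the Correction

Equation 3 can fail even when the exact and relaxed problems both have unique solutions.

**Proposition 1.** *For every $\alpha\in(0,1)$ there are constants $d,B,R$ with the following property. For every $m$, there are a pairwise model satisfying Equation 1 and an input distribution such that, with probability at least $1-\alpha$, some $\|\mathbf w\|_2\le R$ has unique exact and relaxed solutions on all inputs and satisfies*

$$\mathbb E\,[L_1(\mathbf w,\mathbf x,\mu_{\rm I})]\ge1-\alpha,\qquad\max_iL_{\rm h}(\mathbf w,\mathbf x^{(i)},\mu_{\rm I}^{(i)})\le\tfrac12+\alpha.$$

*The statement also holds with the second inequality replaced by $\max_iL_{\rm r}(\mathbf w,\mathbf x^{(i)},\mu_{\rm I}^{(i)})\le\alpha$.*

The proof is in Appendix A.4. Take $\delta=1/2$ and $\alpha$ small. Since $d,B,R$ do not depend on $m$, we have $\varepsilon\to0$ as $m\to\infty$. Thus Equation 3 does not hold uniformly in $\mathbf w$, for either loss. No constant multiplier on the empirical term repairs the ramp form. No multiplier below 2 repairs the hinge form, so the factor in Corollary 2 is optimal.

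## 7 Discussion

The exact solution can jump under an arbitrarily small change of weights, and the ramp loss measured against it can jump too. Near-optimal sets avoid this problem, because those of nearby weights contain one another once the tolerance is slightly enlarged. This containment is all the proof needs, so it applies to any relaxation on which Equation 1 holds and $D_1\le1$. The counterexample uses label sets that grow with $m$, as [5] permits. It does not exclude a version of Equation 3 whose error term depends on the number of labelings.

## References

[1] P. Bartlett. The sample complexity of pattern classification with neural networks: the size of the weights is more important than the size of the network. *IEEE Transactions on Information Theory*, 44(2), 1998.

[2] A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. In *Conference on Learning Theory*, 2014.

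[3] O. El Balghiti, A. Elmachtoub, P. Grigas, and A. Tewari. Generalization bounds in the predict-then-optimize framework. arXiv:1905.11488, 2019.

[4] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301), 1963.

[5] B. London, O. Meshi, and A. Weller. Bounding the integrality distance of LP relaxations for structured prediction. In *NIPS Workshop on Optimization for Machine Learning*, 2016.

[6] D. McAllester. Generalization bounds and consistency for structured labeling. In *Predicting Structured Data*. MIT Press, 2007.

[7] O. Meshi, M. Mahdavi, A. Weller, and D. Sontag. Train and test tightness of LP relaxations in structured prediction. In *International Conference on Machine Learning*, 2016. Journal version by O. Meshi, B. London, A. Weller, and D. Sontag, *Journal of Machine Learning Research*, 20(13), 2019.

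[8] A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[9] M. Wainwright and M. Jordan. *Graphical Models, Exponential Families, and Variational Inference*. Now Publishers, 2008.

## A Supplemental Material

### A.1 Proof of Theorem 1

The only cited result is Hoeffding's inequality [4]: the average of $m$ i.i.d. variables in $[0,1]$ falls more than $s\ge0$ below its expectation with probability at most $e^{-2ms^2}$.

For an example $z=(\mathbf x,A)$, consider the largest distance between near-optimal solutions,

$$\Delta_s(\mathbf w,z)\triangleq\max\{D_1(\mu,\nu):\ \mu\in\operatorname{opt}_s(A;\mathbf w,\mathbf x),\ \nu\in\operatorname{opt}_s(\mathcal M_{\rm L};\mathbf w,\mathbf x)\}\in[0,1].$$

Let $r=\eta/(4B)$. If $\|\mathbf w-\mathbf v\|_2\le r$, then the scores under $\mathbf w$ and $\mathbf v$ differ by at most $\eta/4$. A point that is $s$-optimal for one is therefore $(s+\eta/2)$-optimal for the other. Using this once in each direction,

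$$L_1(\mathbf w,\mathbf x,\mu_A)\ \le\ \Delta_{\eta/2}(\mathbf v,z)\ \le\ \Delta_\eta(\mathbf w,z)\ \le\max_{\mu\in\operatorname{opt}_\eta(A;\mathbf w,\mathbf x)}L_{\rm r}(\mathbf w,\mathbf x,\mu)+\eta.\tag{4}$$

The last step is the definition of $L_{\rm r}$, since $\theta\cdot(\nu-\mu_{\rm L})\ge-\eta$ for every $\eta$-optimal $\nu$.

Let $V$ be a maximal subset of the radius-$R$ ball whose points are more than $r$ apart. Every $\mathbf w$ in the ball is within $r$ of some $\mathbf v\in V$. The balls of radius $r/2$ around the points of $V$ are disjoint and lie in a ball of radius $R+r/2$, so $|V|\le(1+2R/r)^d=(1+8BR/\eta)^d$. By Hoeffding's inequality and a union bound, except with probability $|V|e^{-2m\beta^2}\le\delta$,

$$\mathbb E\,[\Delta_{\eta/2}(\mathbf v,z)]\le\frac1m\sum_{i=1}^m\Delta_{\eta/2}(\mathbf v,z^{(i)})+\beta\qquad\text{for all }\mathbf v\in V.$$

Given $\mathbf w$, choose $\mathbf v\in V$ within distance $r$ and apply Equation 4 to both sides. This gives Equation 2. ∎

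### A.2 Proofs of Lemma 1 and the Corollaries

*Lemma 1.* Since $\theta\cdot(\mu-\tau)\ge-\eta$, choosing $\nu=\mu$ in the hinge loss gives $D_1(\tau,\mu)\le L_{\rm h}(\mathbf w,\mathbf x,\tau)+\eta$. By the triangle inequality,

$$L_{\rm r}(\mathbf w,\mathbf x,\mu)\le D_1(\mu,\tau)+L_{\rm r}(\mathbf w,\mathbf x,\tau)\le2L_{\rm h}(\mathbf w,\mathbf x,\tau)+\eta.\qquad∎$$

*Corollaries 1 and 2.* Put $t=mBR$ and $\eta=4/m$. If $t\ge3$, then $1+8BR/\eta=1+2t\le t^4$, so

$$2\eta+\beta\le\varepsilon.\tag{5}$$

Theorem 1 now gives Corollary 1(a) with $A=\{\mu_{\rm T}\}$, and Corollary 1(b) with $A=\mathcal I$. With $A=\mathcal I$ and Lemma 1, it gives Corollary 2.

If $t<3$, the bounds hold for every sample. Let $c$ be the fraction of variables with at least two labels, so that $L_1\le c$. Every labeling $\mu$ is at distance $c$ from some labeling $\nu$. Hence $L_{\rm h}\ge L_{\rm r}\ge c-2BR\ge c-\varepsilon$ for every input and reference. ∎

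### A.3 Proof of Remark 2

Each coordinate of $\mathbf f(\mathbf x,\mu)$ is an average of values that the same coordinate takes on labelings. Equation 1 therefore holds with $\sqrt d\,B$ in place of $B$.

For $t\ge3$, apply Theorem 1 with this bound and $\eta=\sqrt d/m$. Write $\varepsilon=8/m+2S$. We may assume $S\le1/2$, since otherwise $\varepsilon>1$ and there is nothing to prove. Then $d/m\le2S^2\le S$, so

$$2\eta\le\frac{4+d/4}{m}\le\frac4m+\frac S4.$$

Also $1+8t\le t^3$, so $\beta\le\sqrt3\,S$. Since $\sqrt3+1/4<2$, Equation 5 holds, and the corollaries follow as before.

For $t<3$, the estimate $L_{\rm h}\ge c+\theta\cdot(\nu-\mu)\ge c-2BR$, with $\mu$ and $\nu$ as in Appendix A.2, involves only labelings. ∎

### A.4 Proof of Proposition 1

The construction combines the familiar frustrated triangle (see [9]) with labels placed on a circle, a device used in multiclass lower bounds [2].

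**The model.** Fix an odd $n=2k+3\ge3/\alpha$, and choose $N$ with $(1-\alpha^m)^N\le\alpha$. An input $\mathbf x\in\{0,1\}^N$ has independent bits, each equal to $0$ with probability $\alpha$. The variables $y_1,y_2,y_3$ take labels in $\{1,\dots,N,a,b\}$. The other $2k$ variables are binary *leaves*. A set $H$ of leaves and a number $\gamma\in(0,1]$ will be chosen below.

Let $\pi$ swap $a$ and $b$ and fix the other labels. There are $n$ edges, one for each of the constraints

$$y_2=y_1,\qquad y_3=y_2,\qquad y_1=\pi(y_3),\qquad y_\ell=g_\ell(y_1)\ \text{ for each leaf }\ell.$$

Here $g_\ell(a)=g_\ell(b)=0$. For $s\in\{1,\dots,N\}$, set $g_\ell(s)=1$ if $\ell\in H$, and $g_\ell(s)=x_s$ otherwise.

Take distinct unit vectors $\mathbf u_1,\dots,\mathbf u_N\in\mathbb R^2$. Node 1 has features $(\mathbf u_s,0)$ at label $s$, and $(0,0,1+\gamma)$ at $a$ and $b$. Every other node has one feature, identically zero. Each edge has one feature, equal to $-2$ if its constraint is violated and $0$ otherwise. Let $\mathbf w_j$ equal $\mathbf u_j$ in the first two coordinates and $1$ in all others. We may take $d=2n+2$, $B=2\sqrt{n+1}$ and $R=\sqrt{2n+1}$, none of which depends on $m$.

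**The solutions under $\mathbf w_j$.** For $\nu\in\mathcal M_{\rm L}$, let $q$ be the mass that $\nu_1$ puts on $\{1,\dots,N\}$. Let $p$ be the sum, over edges, of the mass on violating pairs. Then

$$\theta\cdot\nu\le1+\gamma-\gamma q-2p.\tag{6}$$

Exactly one point has $p=q=0$. It is uniform on $\{a,b\}$ at the three triangle nodes and sets every leaf to $0$, and the constraints determine its edge marginals. It scores $1+\gamma$, so it is the unique $\mu_{\rm L}$.

A labeling that violates a constraint scores at most $0$. Any other labeling has $y_1=y_2=y_3=s$ for some $s\in\{1,\dots,N\}$, and scores $\mathbf u_s\cdot\mathbf u_j$. The unique $\mu_{\rm I}$ therefore has label $j$ on the triangle, leaves $g_\ell(j)$, and score $1$.

**The expected loss.** If $x_j=1$, then $\mu_{\rm I}$ and $\mu_{\rm L}$ have disjoint supports at every node. Hence $\mathbb E\,[L_1(\mathbf w_j,\mathbf x,\mu_{\rm I})]\ge1-\alpha$ for every $j$.

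**The empirical loss.** With probability $1-(1-\alpha^m)^N\ge1-\alpha$, some index $j$ has $x_j^{(i)}=0$ for all $i$. Take $\mathbf w=\mathbf w_j$. On each training input, the leaves of $\mu_{\rm I}$ then form the indicator vector $\mathbf 1_H$. A leaf $\ell$ can disagree with $\mathbf 1_H$ only if its constraint is violated or $g_\ell(y_1)$ disagrees with $\mathbf 1_H$. Applying this under each leaf's edge marginal, and counting at most $1$ for each triangle node,

$$nD_1(\mu_{\rm I},\nu)\le3+p+\mathbb E_{s\sim\nu_1}\|g(s)-\mathbf 1_H\|_1.\tag{7}$$

Each vector $g(s)=(g_\ell(s))_\ell$ is $\mathbf 0$, $\mathbf 1$ or $\mathbf 1_H$.

For the hinge loss, choose $|H|=k$ and $\gamma=1/n$. The expectation in Equation 7 is at most $k$. Together with Equation 6, this gives, for all $\nu$,

$$D_1(\mu_{\rm I},\nu)+\theta\cdot(\nu-\mu_{\rm I})\le\frac{3+p+k}{n}+\frac1n-2p\le\frac{k+4}{n}\le\frac12+\alpha.$$

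For the ramp loss, choose $H=\emptyset$ and $\gamma=1$. The expectation is now at most $2kq$, so for all $\nu$,

$$D_1(\mu_{\rm I},\nu)+\theta\cdot(\nu-\mu_{\rm L})\le\frac{3+p+2kq}{n}-q-2p\le\frac3n\le\alpha.\qquad∎$$
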